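# Rewriting Decision Trees to Have the Shortest Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The explanation size of a decision tree is the largest number of distinct attributes in one of its rules. Cicalese, Laber, Molinaro and Souza showed that a dataset of $n$ objects has a tree with optimal explanation size and depth at most twice the optimum plus $\log n$. We ask what the shortest rules cost when there is no dataset, and a given tree must be rewritten without changing any prediction.

For trees with subset tests on categorical attributes, the known argument gives a depth linear in the number $s$ of leaves. We prove that there is always an equivalent tree with exactly optimal explanation size $k$ and depth $F(k)\log^2 s$, whatever the number of attributes and categories. The factor $\log^2 s$ is necessary already for $k=3$. Our $F$ is doubly exponential, and we prove that it must be doubly exponential in a power of $k$. The depth becomes polynomial in $k$ and $\log s$ if rules may use $3k^3$ attributes, but not if they may use only $k^{2-\varepsilon}$.

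## 1 Introduction

A decision tree justifies a prediction by the rule on a root-to-leaf path. Tests on the same attribute merge into one condition, so the length of the rule is the number of distinct attributes on the path. Cicalese, Laber, Molinaro and Souza [6] called this number the *explanation size*. They proved that every dataset of $n$ objects is fitted by a tree with optimal explanation size and depth at most $2\,\mathrm{depth}^*+\log n$.

Suppose now that a tree has already been trained and approved. We would like to shorten its rules while keeping its prediction on every possible object. Then $n$ is the size of the whole attribute space, and $\log n$ can be exponential in the depth of the tree.

There is a real obstacle here. A small tree may test two attributes $y_0$ and $y_1$ although, for each value of two other attributes, only one of them matters. A tree with shorter rules has to find out which one, and this can be harder than the classification itself. How much must a tree grow when it is rewritten to have the shortest rules?

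**Our contributions.** We answer this question for trees whose tests may be arbitrary subsets of the values of one attribute, as in the treatment of categorical attributes by CART [4]. Let $s$ be the number of leaves of the given tree and $k$ the best explanation size of an equivalent tree.

Our first result is that explanation size exactly $k$ is compatible with depth $F(k)\log^2 s$ (Theorem 1). For fixed $k$, this improves exponentially on the bound that follows from [6]. For fixed $k\ge3$ it is tight (Theorem 2). The doubly exponential growth of $F$ is also unavoidable (Theorem 3).

We then ask how much slack removes the large factor $F(k)$. Explanation size $3k^3$ is compatible with depth $O(k^7\log^2 s)$ (Theorem 4), whereas explanation size $k^{2-\varepsilon}$ can force a depth exponential in a power of the original one (Theorem 5).

## 2 Related work

**Short rules and equivalent trees.** The bounds in [6] concern datasets and depend on their size. Finding a smallest equivalent tree is NP-hard [16], and McTavish et al. [14] recently gave practical methods for it. Izza et al. [10] shorten the explanation of each path separately, so the resulting rules need not form a tree. These works do not bound the growth of an equivalent tree with optimal explanation size.

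**Communication complexity.** A tree with subset tests is a protocol in which each attribute is held by one party. Its depth counts bits, and its explanation size counts the parties who speak. The closest result that we know is due to Dolev and Feder [8], who extended the two-party simulation of [1]. They make a nondeterministic protocol deterministic with a polynomial loss in both bits and parties. Their starting point is a protocol that is economical in both resources at once. We start from two unrelated protocols, one for each resource, and Theorem 1 loses nothing in the number of parties.

**Techniques.** Our main lemma combines the fingerprints of the container method [3] with Csiszár's inequality for maximum-entropy distributions [7]. Theorem 4 uses degree reduction in the manner of Nisan and Smolensky (see [5]). The lower bounds use Razborov's small-set disjointness example (see [12]), Karchmer–Wigderson games [11] and pointer functions [2, 9]. The idea of expressing a choice through the order of queries, which underlies Theorem 3, appears in the reduction of Loff and Milovanov [13].

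## 3 Model

There are $d$ attributes with nonempty finite domains $X_1,\dots,X_d$. A *classifier* $f$ assigns a class to every point of $X=X_1\times\dots\times X_d$. A *tree* is a binary decision tree with tests "Is $x_i\in E$?", where $E\subseteq X_i$. A tree *for* $f$ agrees with $f$ on all of $X$.

A *box* is a product of subsets of the domains, called its *sides*. The points reaching a node form a box, and we discard nodes that no point reaches. For $S\subseteq[d]$ and $x\in X_S=\prod_{i\in S}X_i$, we write $f_x$ for the induced classifier on the remaining attributes. The symbol $\log$ denotes the binary logarithm.

**Depth and explanation size.** We use the worst-case measures of [6]. Thus $\mathrm{depth}(T)$ is the maximum number of tests on a path, and $\mathrm{expl}(T)$ is the maximum number of distinct attributes on a path. Their minima over the trees for $f$ are $\mathrm{depth}^*(f)$ and $\mathrm{expl}^*(f)$.

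**Multiway trees.** A multiway tree *reads* the entire value of an attribute at each node. As in [6, Lemma 2], $\mathrm{expl}^*(f)$ is the minimum depth of a multiway tree for $f$. Indeed, a read can be simulated by tests on one attribute, and a binary tree can be followed by reading each attribute when it is first tested.

Consequently $f$ has an *optimal adversary*, which answers each read so that $\mathrm{expl}^*$ drops by at most one. It keeps the class undetermined until $\mathrm{expl}^*(f)$ attributes have been read. Running two such adversaries shows that $\mathrm{expl}^*$ of a pair $(g,g')$ of classifiers on disjoint attributes is $\mathrm{expl}^*(g)+\mathrm{expl}^*(g')$.

## 4 The cost of optimal explanation size

We begin with what the conversion of multiway trees in [6] provides.

**Observation 1.** Suppose that $f$ has a tree with $s$ leaves. Take an optimal multiway tree, and simulate each read by performing all tests of the given tree on that attribute. This gives explanation size $k=\mathrm{expl}^*(f)$ and depth less than $s$. If all tests are thresholds, binary search improves the depth to $k\lceil\log s\rceil$.

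With subset tests an attribute can have exponentially many inequivalent values, and we cannot afford to identify its value. Our main result shows that we do not have to.

**Theorem 1.** *Let $f$ have a tree with $s$ leaves, and let $k=\mathrm{expl}^*(f)\ge1$. Then $f$ has a tree $T$ with*

- $\mathrm{expl}(T)=k$,
- $\mathrm{depth}(T)\le F(k)\log^2 s$, *where* $F(k)=O\big(k^2\,2^{5(k+2)^k}\big)$.

The proof is in Appendices A and B, and we describe its ideas here. The tree selects its $k$ attributes one at a time. Each selection must be a move from which a multiway tree can still finish within the budget, and it must be found by a few tests on the attributes already selected.

We first show that a wrong move always has a witness consisting of a number of points bounded in terms of $k$. The leaves of the given tree certify the classes of these points, so there are only $s^{O_k(1)}$ witnesses to consider. Deciding whether the input has a witness may be as hard as set disjointness. We therefore only discard witnesses that the input does not have, until some move is ruled out by none of the survivors. An entropy argument shows that $O_k(\log s)$ rounds of $O_k(\log s)$ tests suffice.

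**Observation 2.** Theorem 1 has no analogue for datasets that do not fill the attribute space, nor for average explanation size. Appendix H gives the counterexamples.

### 4.1 Lower bounds

The dependence on $s$ is optimal, even if the explanation size is relaxed from 3 to any constant.

**Theorem 2.** *Fix $K\ge3$. For every large $\ell$ there is a two-class $f$ with $\mathrm{expl}^*(f)\le3$ and $\mathrm{depth}^*(f)=O_K(\ell)$ such that every tree for $f$ with explanation size at most $K$ has at least $2^{\ell^2/2}$ leaves.*

Hence, for each fixed $k\ge3$, the worst-case cost of the shortest rules is depth $\Theta(\log^2 s)$ and $s^{\Theta(\log s)}$ leaves. The next result concerns the dependence on $k$.

**Theorem 3.** *For every large $\ell$ there is an $f$ with $\mathrm{expl}^*(f)=O(\ell^2\log\ell)$ and $\mathrm{depth}^*(f)=O(\ell^42^\ell)$ such that every tree for $f$ with explanation size at most $\mathrm{expl}^*(f)+\ell-3$ has depth at least $2^{2^\ell}$.*

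**Remark 1.** Any nondecreasing $F$ for which Theorem 1 holds must therefore satisfy $F(k)\ge2^{2^{\Omega(\sqrt{k/\log k})}}$. This remains true if $\log^2 s$ is replaced by any fixed power of $\log s$.

## 5 A polynomial trade-off

Selecting attributes in batches avoids the large witnesses behind $F(k)$.

**Theorem 4.** *Let $f$ have a tree with $s$ leaves, and let $k=\mathrm{expl}^*(f)\ge1$. Then $f$ has a tree $T$ with*

- $\mathrm{expl}(T)\le3k^3$,
- $\mathrm{depth}(T)=O(k^7\log^2 s)$.

If we start from a tree of minimum depth, then $k$ and $\log s$ are at most $\mathrm{depth}^*(f)$. So every classifier has one tree that is within a polynomial of optimal in both measures. In the proof (Appendix F), a witness is just a pair of leaves, and each batch lowers the degree of the remaining classifier.

### 5.1 Lower bound

The exponent 3 cannot be lowered below 2.

**Theorem 5.** *For every large $m$ and every integer $r$ with $3\log m\le r\le m$, there is a two-class $f$ with $\mathrm{expl}^*(f)\le20mr$ and $\mathrm{depth}^*(f)=O(m^3\log m)$ such that every tree for $f$ with explanation size less than $m^2$ has at least $2^{2^{r-1}}$ leaves, and hence depth at least $2^{r-1}$.*

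**Remark 2.** Fix $0<\varepsilon<1$ and take $r=\lceil m^{\varepsilon/2}\rceil$. Then every tree with explanation size at most $\mathrm{expl}^*(f)^{2-\varepsilon}$ has depth exponential in a power of $\mathrm{depth}^*(f)$.

## 6 Conclusion

We showed that a tree can be rewritten with the shortest possible rules at a depth that, for fixed rule length, is quadratic in the logarithm of its size. Our upper bounds are existence results, and we do not claim polynomial-time constructions. Two quantitative gaps remain. The best value of $\log\log F(k)$ lies between $\Omega(\sqrt{k/\log k})$ and $O(k\log k)$. The least exponent of $k$ in the explanation size that permits polynomial depth lies between 2 and 3.

# Appendix

## A Discarding boxes with few tests

In this section $Z$ is a product of $m$ domains, and $(B_\omega)_{\omega\in\Omega}$ is a family of nonempty boxes in $Z$ with $|\Omega|\le N$ and $N\ge2$.

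**Lemma 1.** *Let $\mathcal M$ be a closed convex set of probability distributions on $\Omega$. Suppose that, for every $\mu\in\mathcal M$, the boxes of $r$ independent samples from $\mu$ have empty intersection with probability at least $1/2$. Then there is a tree on $Z$ of depth $O(mr^2\log^2N)$ that, on input $x$, outputs a set $\Lambda\subseteq\Omega$ such that*

1. *$\Lambda$ contains every $\omega$ with $x\in B_\omega$;*
2. *no member of $\mathcal M$ is supported on $\Lambda$.*

*Proof.* If $m=0$, then $\mathcal M$ is empty and we output $\Omega$. Otherwise let $\delta=1/(2mr)$ and start with $\Lambda=\Omega$. While Item 2 fails, we perform the following round, which preserves Item 1.

Let $\mu$ have maximum entropy among the members of $\mathcal M$ supported on $\Lambda$. Boxes have empty intersection only if their sides do in some coordinate. Hence there is an $i$ such that the $i$-th sides of $r$ samples from $\mu$ have empty intersection with probability at least $1/(2m)$.

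For a sequence $\sigma$ of at most $r$ elements of $\Lambda$, let $p(\sigma)$ be the probability that the $i$-th sides of $\sigma$ and of $r-|\sigma|$ further samples have empty intersection. The empty sequence has $p\ge r\delta$.

Let $L$ be the set of $\omega\in\Lambda$ whose $i$-th side contains $x_i$. If $L\neq\emptyset$, some sequence $\sigma$ of fewer than $r$ elements of $L$ satisfies
$$p(\sigma\omega)\le p(\sigma)-\delta\quad\text{for all }\omega\in L.\tag{1}$$
Otherwise we could append $r$ elements of $L$ one by one, losing less than $\delta$ each time, and end with $p>0$. This is impossible, because all their sides contain $x_i$.

Fix one such $\sigma$ for each value of $x_i$. With $O(r\log N)$ tests on attribute $i$, the tree learns either $\sigma$ or that $L=\emptyset$. In the latter case it outputs $\emptyset$. In the former it replaces $\Lambda$ by
$$\Lambda'=\{\omega\in\Lambda: p(\sigma\omega)\le p(\sigma)-\delta\}\supseteq L.$$

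It remains to count the rounds. By (1) we have $p(\sigma)-\delta\ge0$, so
$$p(\sigma)=\mathbb E_{\omega\sim\mu}\,p(\sigma\omega)\le p(\sigma)-\delta+\mu(\Lambda\setminus\Lambda').$$
Thus $\mu(\Lambda')\le1-\delta$.

Let $\mu'\in\mathcal M$ be supported on $\Lambda'$, and let $H$ denote entropy in nats. By convexity of $\mathcal M$ and the choice of $\mu$, the right derivative of $H((1-t)\mu+t\mu')$ at $t=0$ is nonpositive. This says that $\sum_\omega\mu'(\omega)\ln(1/\mu(\omega))\le H(\mu)$. Jensen's inequality now gives
$$H(\mu')\le H(\mu)+\sum_{\omega:\,\mu'(\omega)>0}\mu'(\omega)\ln\frac{\mu(\omega)}{\mu'(\omega)}\le H(\mu)+\ln\mu(\Lambda')\le H(\mu)-\delta.$$
The maximum entropy starts at no more than $\ln N$, so there are at most $1+2mr\ln N$ rounds. □

**Lemma 2.** *Let each $\omega$ carry a subset $V_\omega$ of a nonempty finite set $\Gamma$, with $|V_\omega|\le b$. Suppose that whenever some boxes have a common point, their sets have a common element. Then a tree of depth $O(mb^3\log^2N)$ outputs, on input $x$, an element of $\Gamma$ that belongs to $V_\omega$ for every $\omega$ with $x\in B_\omega$.*

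*Proof.* Let $\mathcal M$ consist of the distributions with $\Pr[j\notin V_\omega]\ge1/(b+1)$ for all $j\in\Gamma$, and let $r=1+\lceil(b+1)\ln(2b)\rceil$. Each element of the first sampled set lies in all the other $r-1$ with probability at most $1/(2b)$. So with probability at least $1/2$ the sets have empty intersection, and then so do the boxes.

Apply Lemma 1, noting that $r^2=O(b^3)$. If $\Lambda=\emptyset$, output any element. Otherwise we claim that the sets of $\Lambda$ have a common element, which we output. If they did not, take one of them and, for each of its elements, a set of $\Lambda$ missing that element. The uniform distribution on these at most $b+1$ members would belong to $\mathcal M$, contrary to Item 2. □

## B Proof of Theorem 1

Let $b=2^{(k+2)^k}$. For a classifier $g$ and a set $P$ of its points, let $h(P)$ be the minimum depth of a multiway tree that agrees with $g$ on $P$.

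**Lemma 3.** *If $1\le t\le\mathrm{expl}^*(g)\le k$, there is a set $P$ of at most $b$ points with $h(P)\ge t$ on which at most $b$ attributes vary.*

*Proof.* Let $w_t=2^{(k+2)^{t-1}}$. We prove by induction on $t$ that $w_t$ points and $w_t^k\le b$ varying attributes suffice. For $t=1$, take two points of different classes that differ in one attribute.

Suppose that $t+1\le\mathrm{expl}^*(g)$. Let $P_0$ be a set given by the induction hypothesis for $t$. For each attribute $j$ that varies on $P_0$, some way of fixing $j$ leaves $\mathrm{expl}^*\ge t$. Applying the hypothesis to that restriction gives a set $P_j$ on which $j$ is constant. The union $P'$ of all these sets, including $P_0$, has at most $w_t(1+w_t^k)\le w_{t+1}$ points.

A multiway tree that is correct on $P'$ reads some attribute $j$ at its root. One of its subtrees is then correct on $P_j$ if $j$ varies on $P_0$, and on $P_0$ otherwise. Hence $h(P')\ge t+1$.

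We now reduce the number of varying attributes. Let $Y'$ be the smallest box containing $P'$. On $Y'$, the classifier $g$ has a multiway tree of depth at most $k$ and branching at most $w_{t+1}$. So on $Y'$ it depends only on a set $V$ of at most $w_{t+1}^k$ attributes. Obtain $P$ from $P'$ by overwriting all coordinates outside $V$ with those of one fixed point of $Y'$. This changes no class. A tree that is correct on $P$ may be assumed to read only attributes of $V$, and it is then correct on $P'$. Thus $h(P)\ge t+1$. □

Let $T_0$ be the given tree. We drop the attributes that it never tests, so $d<s$.

**Invariant.** We build $T$ in stages. After $m$ stages, each current node has a set $S$ of $m$ attributes that includes all attributes tested above it. Moreover, every $x$ in the box $Q\subseteq X_S$ that reaches the node satisfies $\mathrm{expl}^*(f_x)\le k-m$. This holds for $m=0$.

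**Selecting an attribute.** Let $t=k-m\ge1$. Call $j\notin S$ *good for $x$* if every way of fixing $j$ in $f_x$ leaves $\mathrm{expl}^*\le t-1$. Every $x\in Q$ has a good attribute: take the root of an optimal multiway tree, or any $j\notin S$ if $f_x$ is constant.

Let $\Omega$ consist of all pairs $(B,V)$ such that

- $B$ is a nonempty intersection of $Q$ with the projections to $X_S$ of at most $b$ leaves of $T_0$;
- $V\subseteq[d]\setminus S$ has at most $b$ elements;
- for every $x\in B$, all attributes good for $x$ belong to $V$.

Then $|\Omega|\le(s+1)^{2b}$. If some boxes share a point, their sets share a good attribute of that point. So Lemma 2 applies with $Z=Q$ and $\Gamma=[d]\setminus S$.

**Claim 1.** *If $j\notin S$ is not good for $x\in Q$, then some $(B,V)\in\Omega$ has $x\in B$ and $j\notin V$.*

*Proof of the claim.* Fix $j$ in $f_x$ so that $\mathrm{expl}^*\ge t$, and let $P$ be given by Lemma 3. Let $V$ be the set of attributes varying on $P$, so that $j\notin V$. Form $B$ from the leaves reached by the points $(x,y)$ with $y\in P$.

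If $x'\in B$ and $y\in P$, then $(x',y)$ and $(x,y)$ reach the same leaf. Hence $f_{x'}=f_x$ on $P$. Fixing an attribute outside $V$ to its value on $P$ therefore leaves $\mathrm{expl}^*\ge t$ in $f_{x'}$, and that attribute is not good for $x'$. □

By the claim, the attribute returned by Lemma 2 is good for $x$. Adding it to $S$ restores the invariant. The stage tests only attributes of $S$ and has depth $O(kb^5\log^2s)$.

**Finding the class.** After $k$ stages, $f_x$ is constant for each $x\in Q$. For each leaf of $T_0$ whose projection meets $Q$, take the intersection as a box, and attach to it the singleton containing the class of the leaf. Boxes with a common point carry the same class, and every $x\in Q$ lies in some box. So Lemma 2, with sets of size one, finds the class with $O(|S|\log^2s)$ tests on $S$.

Every path uses at most $k$ attributes, and the total depth is $O(k^2b^5\log^2s)$. □

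## C Proof of Theorem 2

We first recall the small-set disjointness example. Let $\mathcal S$ be the family of subsets of $[2^\ell]$ of size at most $\ell$, and let $\rho=|\mathcal S|\ge(2^\ell/\ell)^\ell\ge2^{\ell^2/2}$. The disjointness matrix on $\mathcal S$ has rank $\rho$. Indeed, the identity
$$\mathbf 1[\alpha\cap\beta=\emptyset]=\sum_{\gamma\in\mathcal S}\mathbf 1[\gamma\subseteq\alpha]\,(-1)^{|\gamma|}\,\mathbf 1[\gamma\subseteq\beta]$$
factors it into invertible triangular and diagonal matrices.

The intersecting pairs form a union of $2^\ell$ boxes. For a uniformly random $E\subseteq[2^\ell]$, the box $\{\alpha\subseteq E\}\times\{\beta\cap E=\emptyset\}$ contains any given disjoint pair with probability at least $4^{-\ell}$. By a union bound, the disjoint pairs form a union of $O(\ell^24^\ell)\le2^{3\ell}$ boxes.

**Construction of the hard instance.** For $\alpha,\beta\in\mathcal S^K$, let $\varphi(\alpha,\beta)\in\{0,1\}^K$ have a 1 in the coordinates where the sets are disjoint. Each $\varphi^{-1}(v)$ is a union of at most $2^{3K\ell}$ boxes. The attributes are $\alpha$, $\beta$, and one attribute $y_v$ for each $v\in\{0,1\}^K$. The value of $y_v$ is one of the boxes covering $\varphi^{-1}(v)$, or the empty box. The class is 1 if and only if $(\alpha,\beta)\in y_v$ for some $v$.

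**Analysis.** Only $y_{\varphi(\alpha,\beta)}$ can contain $(\alpha,\beta)$, so $\mathrm{expl}^*\le3$. Identifying every $y_v$ and testing $\alpha$ and $\beta$ against it takes depth $O(2^KK\ell)$.

Let $T$ have explanation size at most $K$, and set every $y_v$ to the empty box. The leaves of $T$ then partition the pairs $(\alpha,\beta)$ into boxes. The path of $(\alpha,\beta)$ tests $y_{\varphi(\alpha,\beta)}$, since changing this attribute can change the class. So $\varphi$ takes at most $K$ values on each box.

The indicator matrix of $\varphi=(1,\dots,1)$ has rank $\rho^K$. On a box where it is nonzero, choose a zero coordinate of each of the at most $K-1$ other values of $\varphi$. On that box, the matrix is the indicator of disjointness in the chosen coordinates, so its rank is at most $\rho^{K-1}$. By subadditivity of rank, $T$ has at least $\rho$ leaves. □

## D Hiding a hint in two attributes

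Theorems 3 and 5 use classifiers that become easy once an element of a set $W$ is known. The next lemma makes such an element expensive to find.

**Lemma 4.** *Let $M$ be large, and let $g_W$, for $W\subseteq[M]$, be classifiers on a common space $Y$. Suppose that each $y\in Y$ has a set $J(y)\subseteq[M]$ of size at most $M/24$ such that $g_W(y)$ depends on $W$ only through $W\cap J(y)$. Then there are families $\mathcal A,\mathcal B$ of subsets of $[M]$ such that the classifier $f(\alpha,\beta,y)=g_{\alpha\cap\beta}(y)$ on $\mathcal A\times\mathcal B\times Y$ satisfies:*

1. $\mathrm{expl}^*(f)\le2+\max_{W\ne\emptyset}\mathrm{expl}^*(g_W)$;
2. *every tree $T$ for $f$ with $\mathrm{expl}(T)<\mathrm{expl}^*(g_\emptyset)$ has at least $2^{M/2}$ leaves.*

*Proof.* There are at least $2^{\binom M{\lfloor M/2\rfloor}}$ monotone Boolean functions on $M$ variables, and at most $(8M)^L$ monotone formulas with at most $L$ leaves. So some nonconstant monotone $\psi$ requires at least $2^{2M/3}$ leaves. Let $\mathcal A=\{\alpha:\psi(\alpha)=1\}$ and $\mathcal B=\{\beta:\psi([M]\setminus\beta)=0\}$. By monotonicity $\alpha\cap\beta$ is never empty, which gives Item 1.

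The Karchmer–Wigderson theorem [11] states that a tree on $\mathcal A\times\mathcal B$ with $L$ leaves that always outputs an element of $\alpha\cap\beta$ yields a monotone formula for $\psi$ with at most $L$ leaves. We build such a tree from $T$.

Going down from the root, let the optimal adversary for $g_\emptyset$ assign a value to each attribute of $Y$ when it is first tested on the path. Keep only the outcomes consistent with these values. What remains is a tree on $\mathcal A\times\mathcal B$. At each of its leaves, the assigned values have two completions $y,y'$ with $g_\emptyset(y)\ne g_\emptyset(y')$.

A pair $(\alpha,\beta)$ reaching this leaf has $g_{\alpha\cap\beta}(y)=g_{\alpha\cap\beta}(y')$. Therefore $\alpha\cap\beta$ meets $J(y)\cup J(y')$, and at most $M/6$ further membership tests find a common element. So $T$ has at least $2^{2M/3-M/6}$ leaves. □

## E Proof of Theorem 3

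Fix an integer $\Delta\ge1$. A *shared variable* takes values in a finite set, identified with a cyclic group, and is the sum of $\Delta$ attributes called its *shares*. Reading it costs $\Delta$. An adversary remains free to choose its value until the last share is read.

An *$(M,u,\delta)$-selector* is a classifier $\pi$, each of whose classes has an *index* in $[M]$, with two properties.

- **(S1)** For every $j\in[M]$, some multiway tree for $\pi$, called *strategy $j$*, makes at most $u+\Delta$ reads on all inputs and at most $u$ reads on inputs whose index is not $j$.
- **(S2)** $\mathrm{expl}^*(\pi)\ge u+\Delta-\delta$.

**A first selector.** Take shared bits $\sigma_1,\sigma_2,\sigma_3$, with subscripts modulo 3. Say that the input is in *branch $c$* if $\sigma_{c+1}=1$ and $\sigma_{c+2}=0$. Every triple except 000 and 111 is in exactly one branch.

To *start at $i$* means to read $\sigma_i$, then $\sigma_{i+1}$ if $\sigma_i=1$ and $\sigma_{i-1}$ otherwise, and then the third bit if needed. This costs $2\Delta$ in the branches other than $i$, and $3\Delta$ in the remaining cases.

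Let $z$ be another shared bit. Output $(c,z)$, with index $c$, in branch $c$. Output $\bot$, with index 1, if there is no branch. Starting at $j$ gives (S1) with $u=3\Delta$. For (S2), the adversary waits for the first $\sigma_c$ to be completely read and then puts the input in branch $c$. The other two bits and $z$ must also be read, for a total of $4\Delta$. So this is a $(3,3\Delta,0)$-selector.

**Products.** A pair of selectors on disjoint attributes, indexed by the pair of indices, is an $(MM',u+u'+\Delta,\delta+\delta')$-selector. Indeed, two strategies together exceed $u+u'+\Delta$ reads only if both indices match, and $\mathrm{expl}^*$ is additive. In particular, $(3^a,(4a-1)\Delta,0)$-selectors exist for all $a\ge1$.

The main step squares $M$ at a small additive cost.

**Lemma 5.** *Let $\pi$ be an $(M,u,\delta)$-selector with $M\ge2$ and $\delta\ge0$. Let $R\ge u+6\Delta$ be an integer and $a=\lceil\log_3R^2\rceil$. Then there is an $(M^2,\ u+(4a+5)\Delta+3,\ \delta+3)$-selector $\pi''$ with $\mathrm{depth}^*(\pi'')\le\mathrm{depth}^*(\pi)+O(\Delta R\log M)$.*

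*Proof.* We first define an auxiliary classifier $\pi'$. Its input consists of

- an input $y$ of $\pi$;
- ordinary attributes $x_1,\dots,x_M\in\{1,2,3\}$;
- new shared bits $\sigma_1,\sigma_2,\sigma_3,z$;
- shared lists $p_1,p_2,p_3\in[M]^R$.

If there is no branch, the class is $\bot$. In branch $c$, let $q$ be the index of $\pi(y)$. The class is $(c,p_c,\pi(y),x_q)$, with $z$ appended if $x_q=c$ or $q$ occurs in $p_c$. Put $u'=u+5\Delta+3$.

*Strategies for $\pi'$.* Given $(j_1,j_2)$, read $x_{j_1}$ and $x_{j_2}$. Choose $i\in\{1,2,3\}$ different from both answers, and start at $i$. In branch $c$, go on to read $p_c$, compute $\pi(y)$, read $x_q$, and read $z$ if required. There are three cases.

1. If there is no branch or $c\ne i$, the cost is at most $2+2\Delta+\Delta+(u+\Delta)+1+\Delta=u'$.
2. Suppose that $c=i$ and some $j\in\{j_1,j_2\}$ does not occur in $p_c$. Use strategy $j$ for $\pi$. If $q=j$, then $z$ is not required. If $q\ne j$, then $\pi$ costs at most $u$. Either way the total is at most $2+3\Delta+\Delta+(u+\Delta)+1=u'$.
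3. Otherwise both $j_1$ and $j_2$ occur in $p_c$, and the cost is at most $u'+\Delta$.

*An adversary for $\pi'$.* We claim that
$$\mathrm{expl}^*(\pi')\ge u+6\Delta-\delta=u'+\Delta-(\delta+3).\tag{2}$$
Suppose that a multiway tree has smaller depth, and hence depth less than $R$. Answer reads of $y$ by the optimal adversary for $\pi$. Answer other reads arbitrarily until one of $\sigma_1,\sigma_2,\sigma_3,p_1,p_2,p_3$ has been completely read. The tree cannot stop earlier, because the branch is undetermined.

If this variable is $\sigma_i$, let $c=i$. If it is $p_i$, choose any $c\ne i$. Fix the unread shares so that the input is in branch $c$ and $p_c$ contains every $j$ for which $x_j$ has been read. Set every unread $x_j$ to $c$. Now $z$ is part of the class whatever $y$ is.

Changing any share of $\sigma_{c+1}$, $\sigma_{c+2}$, $p_c$ or $z$ changes the class, so the tree must read all these $4\Delta$ shares. It must also read at least $u+\Delta-\delta$ attributes of $y$. The variable completed first accounts for another $\Delta$ reads. This contradiction proves (2).

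*Extracting the index.* Let $\eta$ be a $(3^a,u_\eta,0)$-selector on new attributes, with $u_\eta=(4a-1)\Delta$. Map its indices onto $[R]^2$, so that each index names two positions in a list. Let $\pi''=(\pi',\eta)$. Its index is the pair of entries of $p_c$ at the positions named by $\eta$, and is arbitrary when $\pi'=\bot$. Put $u''=u'+u_\eta+\Delta=u+(4a+5)\Delta+3$.

Strategy $(j_1,j_2)$ first runs the strategy above for $\pi'$. In Case 3, it then runs the strategy of $\eta$ for an index naming positions of $j_1$ and $j_2$ in $p_c$. In the other cases it runs any strategy of $\eta$. The total is at most $u''+\Delta$. It exceeds $u''$ only if the first part exceeds $u'$ and the second exceeds $u_\eta$, and then the index is $(j_1,j_2)$. This is (S1), and (S2) follows from (2) and additivity.

Finally, a binary tree for $\pi''$ needs only a tree for $\pi$ and the values of $x_q$, of $O(a\Delta)$ binary shares, and of the $\Delta$ shares of $p_c$. This gives the depth bound. □

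*Proof of Theorem 3.* Let $\Delta=4\ell$ and $R=\ell^3$. Starting from the first selector, apply Lemma 5 a total of $\ell$ times. Throughout, $u=O(\ell^2\log\ell)$, so the condition on $R$ holds for large $\ell$. We obtain an $(M,u,3\ell)$-selector $\pi$ with $M=3^{2^\ell}$ and $\mathrm{depth}^*(\pi)=O(\ell^42^\ell)$.

Let $z$ be a new shared bit. Define $g_W(y,z)$ to be $\pi(y)$ if its index is in $W$, and $(\pi(y),z)$ otherwise. If $j\in W$, then strategy $j$, followed by reading $z$ when required, shows that $\mathrm{expl}^*(g_W)\le u+\Delta$. On the other hand,
$$\mathrm{expl}^*(g_\emptyset)\ge u+2\Delta-3\ell=u+\Delta+\ell.$$

Apply Lemma 4, with $J(y,z)$ the singleton containing the index. The resulting $f$ has $\mathrm{expl}^*(f)\le u+\Delta+2$ and $\mathrm{depth}^*(f)\le\mathrm{depth}^*(\pi)+2+\Delta$. A tree with explanation size at most $\mathrm{expl}^*(f)+\ell-3$ falls under Item 2, so its depth is at least $M/2\ge2^{2^\ell}$. □

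## F Proof of Theorem 4

Identify the classes with distinct real numbers. The *degree* of a classifier $g$ is the least $t$ such that $g$ is a sum of functions of at most $t$ attributes each. Summing over the leaves of an optimal multiway tree shows that $\deg f\le k$.

Fix a point $z\in X$, and write $z$ also for its projections. A *flip set* of $g$ is the set of attributes on which some point $y$ with $g(y)\ne g(z)$ differs from $z$.

**Lemma 6.** *Suppose that $1\le\deg g\le k$ and that $U$ meets every flip set of $g$ of size at most $k$. Then every way of fixing the attributes of $U$ lowers the degree.*

*Proof.* Let $y^I$ agree with $y$ on $I$ and with $z$ elsewhere. Möbius inversion gives $g=\sum_Vg_V$, where
$$g_V(y)=\sum_{I\subseteq V}(-1)^{|V\setminus I|}g(y^I).$$
The function $g_V$ depends only on the attributes of $V$. It vanishes when $|V|>\deg g$, because the alternating sum annihilates any function that ignores an attribute of $V$. If $V\neq\emptyset$ and $g_V\not\equiv0$, then $V$ contains a flip set and therefore meets $U$. So after fixing $U$, each term depends on fewer than $\deg g$ attributes. □

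Let $T_0$ be the given tree. We maintain a set $S$ containing all tested attributes. After $i$ stages, $|S|\le3k^2i$, and $\deg f_x\le k-i$ for every $x\in X_S$ reaching the current node.

**One stage.** Consider an ordered pair $\omega$ of leaves of $T_0$ with different classes, such that the first leaf contains $z_j$ in its $j$-th side for every $j\notin S$. Let $B_\omega$ be the intersection of the projections of the two leaves to $X_S$. Let $V_\omega$ be the set of $j\notin S$ for which $z_j$ is outside the $j$-th side of the second leaf. Let $\Omega$ consist of those pairs with $B_\omega\ne\emptyset$ and $|V_\omega|\le k$. Then $|\Omega|\le s^2$, and two facts follow from the definition.

- If $x\in B_\omega$, then $V_\omega$ is a flip set of $f_x$.
- Every flip set of $f_x$ of size at most $k$ contains some $V_\omega$ with $x\in B_\omega$. To see this, take the leaves reached by $(x,z)$ and $(x,y)$, where $y$ defines the flip set.

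Let $\mathcal M$ consist of the distributions on $\Omega$ for which $p_j=\Pr[j\in V_\omega]\le1/(3k)$ for all $j$. Draw $r=ak$ samples from one of them, and suppose that their boxes share a point $x$. The at most $k$ attributes read on input $z$ by an optimal multiway tree for $f_x$ meet every flip set. So some attribute lies in at least $a$ of the sampled sets. Since $\sum_jp_j\le k$, this has probability at most
$$\sum_j\binom{ak}ap_j^a\le\sum_j(ekp_j)^a\le ek^2(e/3)^{a-1},$$
which is at most $1/2$ for a suitable $a=O(\log 2k)$.

Apply Lemma 1 and let $\Lambda$ be its output. If $\Lambda=\emptyset$, put $U=\emptyset$. Otherwise, every distribution on $\Lambda$ has some $p_j>1/(3k)$. By the minimax theorem there is a distribution $\nu$ on $[d]\setminus S$ with $\nu(V_\omega)\ge1/(3k)$ for every $\omega\in\Lambda$. The set $U=\{j:\nu(j)\ge1/(3k^2)\}$ has at most $3k^2$ elements and meets all these $V_\omega$.

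In both cases $U$ meets every flip set of $f_x$ of size at most $k$. By Lemma 6, adding $U$ to $S$ restores the invariant.

**Total cost.** Each stage has depth $O(k^3r^2\log^2s)=O(k^6\log^2s)$. After $k$ stages every remaining $f_x$ is constant, and we find the class as at the end of Appendix B. The explanation size is at most $3k^3$ and the depth is $O(k^7\log^2s)$. □

## G Proof of Theorem 5

We modify the pointer functions of [2] and use the adversary of their Theorem 2. The modification ensures that the success of a sample can be guaranteed from the certificate alone.

**Construction of the hard instance.** The attributes are the cells of a grid with $m$ columns and $2m$ rows. A *plan* $\tau$ consists of a set $I$ of at least $m/2$ columns, a marked column $c\in I$, and one cell $z_i$ in each column $i$. There are at most $m(4m)^m<2^{m^2}$ plans. The value of a cell is a blank, a column number, or a plan. An input *satisfies* $\tau$ if

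- $z_i$ holds $\tau$ for every $i\in I$;
- $z_i$ holds the number $c$ for every $i\notin I$;
- all cells of column $c$ other than $z_c$ are blank.

Any two distinct plans prescribe different values to some cell. Indeed, $\tau'\neq\tau$ requires a cell of column $c$ to hold $\tau'$ or a number, whereas $\tau$ requires it to hold $\tau$ or a blank. In particular, an input satisfies at most one plan.

Let $M=2^r$. As in Newman's argument [15], draw independent lists $S_1,\dots,S_M$, each of $8mr$ independent uniform cells. Let $J(\tau)$ be the set of $j$ for which $S_j$ misses $\{z_i:i\in I\}$. Each $j$ belongs to $J(\tau)$ with probability at most $(1-\frac1{4m})^{8mr}\le4^{-r}$. Hence
$$\Pr\big[|J(\tau)|\ge m^2\big]\le(M4^{-r})^{m^2}\le2^{-m^2}.$$
We can therefore fix the lists so that $|J(\tau)|<m^2\le M/24$ for every plan.

Let $g_W(y)=1$ if $y$ satisfies a plan $\tau$ with $J(\tau)\cap W=\emptyset$, and let $g_W(y)=0$ otherwise. Put $J(y)=J(\tau)$ if $y$ satisfies $\tau$, and $J(y)=\emptyset$ if it satisfies no plan. Let $f$ be given by Lemma 4.

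**Analysis.** A tree can identify every cell and then test $\alpha$ and $\beta$ on the elements of $J(y)$. So $\mathrm{depth}^*(f)=O(m^3\log m)$.

Suppose that $j\in W$. Read the cells of $S_j$, and call the plans found there candidates. While two candidates remain, read a cell on which they disagree and discard those contradicted. Check the last candidate, if any, with at most $3m$ reads. If it is satisfied, we know $g_W(y)$. Otherwise any satisfied plan $\tau$ has $j\in J(\tau)$, so $g_W(y)=0$. Therefore $\mathrm{expl}^*(f)\le2+16mr+3m\le20mr$.

For $g_\emptyset$, the adversary answers the first $m$ reads in each column with blanks, and the next $m$ with the numbers $1,\dots,m$. Suppose that fewer than $m^2$ cells have been read. Filling the rest with blanks gives class 0.

To obtain class 1, mark a column $c$ with fewer than $m$ reads. Let $I$ consist of the columns that have an unread cell. There are more than $m/2$ of them, and they include $c$. Choose $z_i$ to be an unread cell for $i\in I$, and the cell holding $c$ for $i\notin I$. The answers so far extend to an input satisfying this plan.

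Thus $\mathrm{expl}^*(g_\emptyset)\ge m^2$, and Item 2 of Lemma 4 completes the proof. □

## H Proof of Observation 2

**Datasets.** Fix $K\ge2$. Take the objects $(\alpha,\beta,z_0,\dots,z_K)$, where $\alpha,\beta\in[N]$ and the bits $z_i$ have parity $\mathbf 1[\alpha=\beta]$. This parity is the class. Then $\mathrm{expl}^*\le2$ and $\mathrm{depth}^*\le K+1$.

In a tree with explanation size at most $K$, resolve every test on a bit as if the bit were 0. Each path leaves some bit untested, and that bit can be set to give the required parity. So the remaining tree decides whether $\alpha=\beta$. The $N$ pairs $(\alpha,\alpha)$ reach distinct leaves, and the depth is at least $\log N$, which is unbounded.

**Average explanation size.** Let $N$ be a power of 4. The attributes are two sets $\alpha,\beta\subseteq[N]$ and the $\log N$ bits of an index $i$. The class is $\mathbf 1[i\in\alpha\cap\beta]$, so there is a tree with $3N$ leaves. Spread a total weight of 1 uniformly over the points with $\beta=[N]\setminus\alpha$. Identifying $\alpha$ and $\beta$ first gives average explanation size 2.

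If a tree has average explanation size at most $\frac14\log N$, then at least half of the weight reaches leaves whose paths use at most $\frac12\log N$ attributes. Such a leaf, if it has positive weight, has class 0 and admits a set $I$ of at least $\sqrt N$ indices. Since it is a box, any two of its weighted points satisfy $\alpha\cap I\subseteq\alpha'$ and $\alpha'\cap I\subseteq\alpha$. It therefore determines $\alpha\cap I$ and has weight at most $2^{-\sqrt N}$. The tree has at least $2^{\sqrt N-1}$ leaves, and hence depth at least $\sqrt N-1$. □
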